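# Nonparametric deconvolution with linear process errors

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider the estimation of the density of i.i.d. variables observed with errors that form a short or long range dependent linear process. The signal and the innovations are ordinary smooth. For a large class of filters we determine the logarithm of the minimax risk up to a constant factor. It is governed by the approximation of the transfer function by ratios of sparse polynomials. In particular, a polynomial rate is attainable if and only if the errors are ARMA. For FARIMA errors the minimax rate is $\exp\{-(\log n)^{1/2+o(1)}\}$, whereas independent errors with the same marginal distribution allow only a logarithmic rate. If the errors are invertible, these bounds are attained without knowledge of the filter or of the innovation distribution.

## 1. Introduction

For independent observations the density deconvolution problem is well understood. If the unknown density has finite smoothness, the optimal rate is polynomial when the characteristic function of the error decays polynomially (the ordinary smooth case), and logarithmic when it decays exponentially (the supersmooth case). Both rates are attained by the deconvolution kernel estimator; see [6, 8, 17].

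For dependent observations, most of the literature asks whether this estimator, or a close relative, keeps its i.i.d. behaviour. It does under mixing and association conditions [7, 14, 15]. Kulik [12] studied a signal that is a short or long range dependent linear process, and remarked that the dependence may equally be placed in the errors [12, Remark 2.11]. Anevski [1] obtained limit laws for isotonic estimators, allowing long memory in either component. All these estimators use the data only through their empirical distribution. Minimax results under long range dependence are available when dependent noise is added to a blurred regression function [3], but that is a different problem.

Here we ask how well *any* estimator can do when the errors are dependent. We observe

$$Y_j=X_j+\epsilon_j,\qquad \epsilon_j=\sum_{k=0}^\infty c_kZ_{j-k},\qquad j=1,\dots,n, \tag{1}$$

where $c_0=1$, and $\{X_j\}$ and $\{Z,Z_j\}$ are independent i.i.d. sequences. We want to estimate the density $f$ of $X_1$.

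The two placements of the dependence lead to very different problems. With i.i.d. errors, the conditional mean of the deconvolution estimator given the signal is the ordinary kernel estimator. Dependence in the signal therefore adds only the variance that it would add without noise. (In particular, the factor $h_n^{-2\beta}$ in the long memory term of [12, Proposition 2.2] should be absent. We use no result from that paper.)

Dependence in the errors changes the degree of ill-posedness. If $\epsilon_j=\theta\epsilon_{j-1}+Z_j$ with Laplace innovations, the characteristic function of $\epsilon_j$ decays faster than any power. Nevertheless, $Y_j-\theta Y_{j-1}=X_j-\theta X_{j-1}+Z_j$ is ordinary smooth whenever $X_j$ is. For a general filter no finite combination of the observations removes all but finitely many innovations, but some combinations nearly do.

We show that the quality of the best such combination determines the minimax risk up to a constant power (Theorem 2.1). Polynomial rates characterize ARMA errors (Corollary 2.2). FARIMA errors have a supersmooth marginal law, yet the minimax rate is faster than every power of $\log n$ (Corollary 2.3). It is reached by differencing the data about $\sqrt{\log n}$ times. Furthermore, dependence removes the need to know the error distribution: for invertible errors the same bounds hold with the filter and the innovation law both unknown (Theorem 2.8).

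Several ingredients of the upper bounds have a history. Recovering independent components from derivatives of a joint log-characteristic function goes back to Kotlarski [11] and Li and Vuong [13]. The closest work to our estimator is that of Bonhomme and Robin [4], who use second derivatives for i.i.d. copies of a finite factor model. Belomestny [2] estimates a density from a linear combination of two independent copies. Sums of cumulants are used to recover autocovariances in [10], and linear structure is used to improve on kernel estimators without noise in [16]. Gassiat, Le Corff and Lehéricy [9] show that dependence between coordinates identifies a light-tailed signal under unknown noise, with logarithmic rates. We know of no earlier minimax result for model (1) with ordinary smooth innovations, or of a connection between deconvolution rates and sparse rational approximation.

## 2. Results

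Sequences are real and indexed by $\mathbb Z$, and one-sided sequences are extended by zero. We write $x(z)=\sum x_kz^k$, $\|x\|$ for the $\ell^2$ norm, and $|x|_0$ for the number of non-zero terms. The sequence $\delta$ is given by $\delta(z)=1$. Throughout, $c\ne\delta$, so the errors are not i.i.d. Characteristic functions are denoted by $\phi_f,\phi_Z,\phi_\epsilon$. We use the following assumptions.

**(A)** $Z$ has a density of bounded variation, $\mathrm EZ=0$, $\mathrm EZ^{12}<\infty$, and $\inf_u(1+|u|)^\beta|\phi_Z(u)|>0$ for some $\beta$.

**(B1)** For some $\eta\in(0,1/4]$ we have $c_k=O(k^{-1/2-\eta})$. Moreover, $a*c=b$ for one-sided sequences $a,b$ such that
$$\sum_k(1+k)^\eta(|a_k|+|b_k|)<\infty,\qquad |a(z)|+|b(z)|>0\ \text{ for }|z|=1 .$$

**(B2)** (Invertibility.) Condition (B1) holds with $b=\delta$.

Laplace and centered exponential innovations satisfy (A). Condition (B1) holds, with $a=\delta$, whenever $c_k=O(k^{-\gamma})$ for some $\gamma>1$. Long memory FARIMA processes satisfy (B2).

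For $1<\alpha\le\alpha'$, let $\mathcal F$ be the class of ordinary smooth densities satisfying

$$K^{-1}(1+|u|)^{-\alpha'}\le|\phi_f(u)|\le K(1+|u|)^{-\alpha},\qquad \int x^{12}f(x)\,dx\le K. \tag{2}$$

Two-sided conditions of this kind are also used in [4, 13]. We fix a point $x_0$, take $K$ sufficiently large in terms of $\alpha$ and $x_0$, and define

$$R_n=\inf_{\hat f}\sup_{f\in\mathcal F}\mathrm E\big(\hat f(x_0)-f(x_0)\big)^2 .$$

Estimators in this infimum may use $c$ and the law of $Z$. The generic constant $C$ may depend on the error process, on $\mathcal F$ and on $x_0$. Inequalities involving $n$ are asserted for all sufficiently large $n$.

### *2.1. Minimax rates*

Define

$$\sigma_N=\inf\big\{\|c*p-q\|:\ |p|_0\le N,\ |q|_0\le N,\ \|p\|_\infty=1\big\},\qquad r_n=\min_{N\ge1}\max\{\sigma_N,n^{-1/N}\}. \tag{3}$$

Thus $\sigma_N$ is the linearized error in approximating $c(z)$ by a ratio of two polynomials with $N$ terms each. Their degrees are unrestricted.

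**Theorem 2.1.** *Assume (A) and (B1). There is a constant $C$ such that*
$$r_n^{\,C}\le R_n\le r_n^{1/C}.$$
*The upper bound also holds for the risk $\mathrm E\|\hat f-f\|_\infty^2$.*

**Corollary 2.2.** *Assume (A) and (B1). If $c(z)$ is rational, that is, the errors are ARMA, then $R_n\le n^{-\theta}$ for some $\theta>0$. Otherwise $n^\theta R_n\to\infty$ for every $\theta>0$.*

**Corollary 2.3.** *Assume (A). Let $c(z)=(1-z)^{-d}\vartheta(z)/\varphi(z)$, where $0<|d|<1/2$ and the polynomials $\vartheta,\varphi$ have no zeros in the closed unit disc. Then*
$$\exp\big(-C\sqrt{\log n\,\log\log n}\big)\le R_n\le\exp\big(-C^{-1}\sqrt{\log n}\big).$$

These rates are due to the dependence. Let $R_n^{\rm ind}$ be the minimax risk over $\mathcal F$ when the errors are independent copies of $\epsilon_1$.

**Proposition 2.4.** *Assume (A) and (B1). If infinitely many $c_k$ are non-zero, then $n^\theta R_n^{\rm ind}\to\infty$ for every $\theta>0$. If $|c_k|\asymp k^{-\gamma}$ as $k\to\infty$, then $R_n^{\rm ind}\ge(\log n)^{-C}$.*

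The first statement applies to autoregressive errors and the second to FARIMA errors.

**Remark 2.5.** The kernel estimator does not benefit from the dependence. Under (A),
$$C^{-1}\min(u^2,1)\le-\log|\phi_Z(u)|\le C\log(1+u^2). \tag{4}$$
If $|c_k|\asymp k^{-\gamma}$, summing (4) at the points $c_ku$ gives
$$-\log|\phi_\epsilon(u)|\asymp|u|^{1/\gamma},\qquad |u|\to\infty. \tag{5}$$
Conditioning on the errors shows that the estimator with kernel $H$ and non-random bandwidth $h$ has mean integrated square error at least
$$\frac1{2\pi}\int\Big(|1-\phi_H(hu)|^2|\phi_f(u)|^2+|\phi_H(hu)|^2\frac{1-|\phi_f(u)|^2}{n|\phi_\epsilon(u)|^2}\Big)du .$$
By (5), the integrand is at least $|\phi_f(u)|^2/2$ for $|u|\ge C(\log n)^\gamma$. Hence this error is at least $(\log n)^{-C}$ for every $f\in\mathcal F$.

The next two results delimit Corollary 2.3. The memory parameter alone does not determine the rate, and the lower bound in (2) cannot be dropped. Let $e_k$ be the coefficients of $(1-z)^{-d}$.

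**Proposition 2.6.** *Assume (A) and $0<d<1/2$. Let $c_k=e_k+\zeta k^{-2}$ if $k$ is a positive square, and $c_k=e_k$ otherwise. For small $\zeta>0$, condition (B2) holds and $R_n\ge(\log n)^{-C}$.*

**Proposition 2.7.** *Assume (A), $0<d<1/2$ and $c=e$. If the lower bound on $|\phi_f|$ is removed from (2), the minimax risk is at least $(\log n)^{-C}$.*

### *2.2. Unknown error distribution*

**Theorem 2.8.** *For each $\eta$ there is an estimator $\hat f$, depending only on $\eta$ and $Y_1,\dots,Y_n$, with the following property. For every error process satisfying (A) and (B2) with this $\eta$, and every class $\mathcal F$, there is a constant $C$ such that*
$$\sup_{f\in\mathcal F}\mathrm E\|\hat f-f\|_\infty^2\le r_n^{1/C}.$$

Thus not knowing the filter and the innovation law costs at most a constant power of the risk. No replicates or auxiliary sample are needed.

The same construction applies when the linear process is the object of interest and the i.i.d. component is the noise, as in [12]. The noise distribution may then be unknown.

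**Corollary 2.9.** *Assume (A), (B2) and $|c_k|\asymp k^{-\gamma}$, and let $f_\epsilon$ be the density of $\epsilon_1$. There is an estimator $\hat f_\epsilon$, depending only on $\eta$ and the data, such that $\sup_{f\in\mathcal F}\mathrm E\|\hat f_\epsilon-f_\epsilon\|_\infty^2\le n^{-\theta}$ for some $\theta>0$.*

**Remark 2.10.** We do not identify the constants in the exponents, and in particular not the best polynomial rate for ARMA errors. We do not know whether the factor $\log\log n$ in Corollary 2.3 can be removed. Gaussian innovations are excluded by (A).

## 3. Proofs

We repeatedly use the bound $(\sum_{k\ge D}c_k^2)^{1/2}\le CD^{-\eta}$. Taking $p=\delta$ in (3), and then $N=\lceil\sqrt{\log n}\,\rceil$, we obtain
$$\sigma_N\le CN^{-\eta},\qquad n^{-1/2}\le r_n\le(\log n)^{-\eta/3}. \tag{6}$$
For the lower bound on $r_n$, note that $\sigma_1>0$ because $c\neq\delta$, so the minimum in (3) is eventually attained at some $N\ge2$.

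The *$D$-clusters* of a set of integers are the pieces obtained by cutting it wherever consecutive points differ by more than $D$.

### 3.1. Upper bound with known errors

For finitely supported $t$, let
$$\Phi(t)=\mathrm E\exp\Big(\mathrm i\sum_jt_jY_{-j}\Big)=\prod_j\phi_f(t_j)\prod_k\phi_Z\big((c*t)_k\big).$$
Put $\psi_f=\log\phi_f$ and $\psi_Z=\log\phi_Z$. For $J=(j_1,\dots,j_s)$, let $\partial_J$ denote differentiation in $t_{j_1},\dots,t_{j_s}$, and let $\Psi_J=\partial_J\log\Phi$. For $2\le s\le4$,
$$\Psi_J(t)=1_{\{j_1=\dots=j_s\}}\psi_f^{(s)}(t_{j_1})+\sum_kc_{k-j_1}\cdots c_{k-j_s}\,\psi_Z^{(s)}\big((c*t)_k\big). \tag{7}$$
Every factor of $\Phi$ has modulus at least $|\Phi|$, so
$$\big|\psi_Z^{(s)}\big((c*t)_k\big)\big|\le C|\Phi(t)|^{-s}. \tag{8}$$

Let $\hat\Phi(t)$ be the average of $\exp(\mathrm i\sum_jt_jY_{i-j})$ over $n/3\le i\le2n/3$, and let $\hat\Psi_J=\partial_J\log\hat\Phi$. Set
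$$\nu=32/\eta^2,\qquad S=\lfloor n^{\eta/(12+6\nu)}\rfloor .$$
Let $\mathcal P$ consist of the sequences $p$ with $p_0=1$ for which there is an integer $L\ge2$ such that

- $p$ is supported in $[-L,L]$;
- its entries lie in $L^{-1}\mathbb Z\cap[-1,1]$;
- $L^{|p|_0}\le S$.

Then $\delta\in\mathcal P$. Since $(2L+1)^2\le L^6$, we have $\#\mathcal P\le S^7$.

Let $\Omega$ be the event that
$$|\partial_J\hat\Phi(up)-\partial_J\Phi(up)|\le S^{-\nu}$$
for all $p\in\mathcal P$, all $|u|\le S$, and all $J$ of length $0,\dots,4$ with entries in $[-S^\nu,S^\nu]$. By Lemma A, $\mathrm P(\Omega^c)\le S^{-\nu}$ uniformly over $\mathcal F$.

Each $\Psi_J$ is a polynomial of degree at most four in ratios $\partial_I\Phi/\Phi$, whose numerators are bounded. Hence on $\Omega$, for the same $p$ and $u$ and non-empty $J$,
$$|\hat\Phi(up)|\ge\frac1S\quad\Longrightarrow\quad|\Phi(up)|\ge\frac1{2S},\qquad|\hat\Psi_J(up)-\Psi_J(up)|\le CS^{5-\nu}. \tag{9}$$

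Choose $(\hat U,\hat p)\in\{0,\dots,S\}\times\mathcal P$ with $\hat U$ as large as possible subject to
$$\min_{|u|\le\hat U}|\hat\Phi(u\hat p)|\ge1/S .$$
Here and below, ties are broken by a fixed measurable rule.

**Lemma 3.1.** *On $\Omega$ we have $\hat U\ge r_n^{-1/C}$.*

*Proof.* Write $r=r_n$. It suffices to find $p\in\mathcal P$ and an integer $U\in[r^{-1/C},S]$ such that $|\Phi(up)|\ge2/S$ for $|u|\le U$. The upper bound in (4) also holds for $\phi_f$, uniformly over $\mathcal F$. Thus
$$-\log|\Phi(up)|\le C\sum_j\log(1+u^2p_j^2)+C\sum_k\log\big(1+u^2(c*p)_k^2\big). \tag{10}$$

Let $\theta\in(0,1)$ be a small constant, chosen below. If $r^{-\theta}<\log n$, take $p=\delta$ and $U=\lceil(\log n)^{1/3}\rceil\ge r^{-\theta/3}$. The right side of (10) is then $O(U^2)=o(\log n)$, which suffices.

Otherwise put $U=\lceil r^{-\theta}\rceil$, and let $N$ attain the minimum in (3). Since $N\log(1/r)\le\log n$,
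$$N\le U,\qquad N\log U\le2\theta\log n. \tag{11}$$
Take $p,q$ as in (3) with $\|c*p-q\|\le2r\le4/U$. After a shift and a change of sign, $p_0=1$.

Let $D=\lceil U^{2/\eta}\rceil$. In the union of the two supports, consider the $D$-cluster containing $0$, with endpoints $l\le l'$. Restrict $p$ and $q$ to it. The new residual $c*p-q$ vanishes to the left of $l$. On $[l,l'+D]$ it differs from the old one only by the contribution of earlier clusters, which has norm at most $CND^{-\eta}$. Beyond $l'+D$ its norm is also at most $CND^{-\eta}$. Hence $\|c*p-q\|\le C/U$.

Now round the entries of $p$ to $L^{-1}\mathbb Z$, where $L=2UD\le U^C$. This changes the residual by at most $N\|c\|/L\le C/U$, and $p$ is supported in $[-L,L]$.

For $|u|\le U$, at most $2N$ terms in (10) come from the supports of $p$ and $q$, and each is at most $C\log U$. The other terms sum to at most $CU^2\|c*p-q\|^2\le C$. By (11), $|\Phi(up)|\ge n^{-C\theta}$ and $L^N\le n^{C\theta}$, with $C$ independent of $\theta$. A small $\theta$ meets all the requirements. □

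Given an estimator $\hat\lambda$ of $\psi_f''$, define
$$\hat\psi(u)=u\hat\Psi_0(0)+\int_0^u(u-v)\hat\lambda(v)\,dv,\qquad \hat f(x)=\frac1{2\pi}\operatorname{Re}\int_{-\hat U}^{\hat U}\exp(-\mathrm iux)\,\Pi\big(\exp\hat\psi(u)\big)\,du, \tag{12}$$
where $\Pi$ is the projection onto the closed unit disc.

**Lemma 3.2.** *Suppose that on $\Omega$,*
$$\sup_{|u|\le\hat U}|\hat\lambda(u)-\psi_f''(u)|\le CS^{-4}. \tag{13}$$
*Then $\sup_{\mathcal F}\mathrm E\|\hat f-f\|_\infty^2\le r_n^{1/C}$.*

*Proof.* We have $\Psi_0(0)=\psi_f'(0)$ because $\mathrm EZ=0$. On $\Omega$, therefore, $|\hat\psi-\psi_f|\le CS^{-2}$ on $[-\hat U,\hat U]$, and $\|\hat f-f\|_\infty\le CS^{-1}+C\hat U^{1-\alpha}$. Off $\Omega$, $\|\hat f-f\|_\infty\le CS$. Apply Lemma 3.1, Lemma A and (6). □

*Proof of the upper bound in Theorem 2.1.* Take
$$\hat\lambda(u)=\hat\Psi_{0,0}(u\hat p)-\sum_kc_k^2\,\psi_Z''\big(u(c*\hat p)_k\big).$$
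Since $\hat p_0=1$, (7) and (9) give (13). □

### 3.2. Upper bound with unknown errors

*Proof of Theorem 2.8.* The choice of $(\hat U,\hat p)$ did not use the error law. It remains to construct $\hat\lambda$ satisfying (13). We set $\hat f=0$ if a denominator below vanishes, and we argue on $\Omega$. Put
$$m=\lceil S^{6/\eta}\rceil,\qquad m'=\lceil m^{4/\eta}\rceil,\qquad\tau^2=\mathrm EZ^2,\qquad\rho_l=\mathrm E\epsilon_0\epsilon_l .$$
Our choice of $\nu$ gives $m\ge S^{24}$ and $m'S^{9-\nu}\le m^{-3}$.

*Step 1: the autocovariances.* For $1\le l\le m$, let $\hat\rho_l=-\hat\Psi_{0,l}(0)$. Its error is at most $CS^{5-\nu}$.

The variance $\rho_0$ has to be separated from that of $X_1$. For $j\ne j'$ and $l\ge0$, (7) gives
$$G_l(u,j,j'):=\sum_{i\in\mathbb Z}\Psi_{j,j',i,i+l}(u\delta)=\frac{\rho_l}{\tau^2}H(u,j,j'),$$
where
$$H(u,j,j')=\sum_kc_{k-j}c_{k-j'}\psi_Z^{(4)}(uc_k).$$
In particular, $\rho_lG_0=\rho_0G_l$.

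We check that some $G_l$ with $l\ge1$ is non-zero. If $\rho_l=0$ for all $l\ge1$, then $Z_0=\sum a_k\epsilon_{-k}$ gives $\tau^2=\rho_0\|a\|^2\ge\rho_0>\tau^2$, a contradiction. Next choose $l_0\ge1$ with $c_{l_0}\ne0$. Since $a*c=\delta$,
$$\sum_{j'\ge0}a_{j'}H(u,-l_0,j')=c_{l_0}\psi_Z^{(4)}(u).$$
The right side is not identically zero, because by (4) the function $\operatorname{Re}\psi_Z$ is not a polynomial. So $G_l(u,j,j')\ne0$ at some quadruple with $j\neq j'$ and $l\ge1$ that depends only on the error law. At this $u$, $|\Phi(u\delta)|$ is bounded below uniformly over $\mathcal F$.

Call $(u,j,j')$ admissible if $|u|\le S$, $|\hat\Phi(u\delta)|\ge1/S$, and $j,j'$ are distinct points of $[-m,m]$. For $0\le l\le m$, define
$$\hat G_l(u,j,j')=\sum_{|i|\le m'}\hat\Psi_{j,j',i,i+l}(u\delta).$$
Treating $|k|\le m'/2$ and $|k|>m'/2$ separately, the Cauchy–Schwarz inequality gives
$$\sum_k|c_{k-j}c_{k-j'}|\sum_{|i|>m'}|c_{k-i}c_{k-i-l}|\le C(m')^{-\eta}.$$
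By (8) and (9), at admissible points we have $|\hat G_l-G_l|\le Cm^{-3}$ and $|G_l|\le CS^4$.

Maximize $|\hat G_l|$ over admissible points and $1\le l\le m$. By the preceding paragraphs, the maximum is at least $1/C$. At the maximizer, put $\hat\rho_0=\operatorname{Re}(\hat\rho_l\hat G_0/\hat G_l)$. Since
$$\hat\rho_l\hat G_0-\rho_0\hat G_l=(\hat\rho_l-\rho_l)\hat G_0+\rho_l(\hat G_0-G_0)-\rho_0(\hat G_l-G_l),$$
we obtain $\max_{0\le l\le m}|\hat\rho_l-\rho_l|\le Cm^{-3}$.

*Step 2: the inverse filter.* Let $\hat a$ minimize $\sum_{j,k=0}^mx_jx_k\hat\rho_{|j-k|}$ over $x=(x_0,\dots,x_m)$ with $x_0=1$ and $\|x\|_\infty\le S$. On this set the criterion is within $CS^2/m$ of
$$\sum_{j,k}x_jx_k\rho_{|j-k|}=\tau^2\big(1+\|x*c-\delta\|^2\big).$$
The truncation of $a$ to $[0,m]$ is feasible and has $\|x*c-\delta\|\le Cm^{-\eta}$. Therefore
$$\|\hat a*c-\delta\|\le CS^{-6}. \tag{14}$$
Convolving with $a\in\ell^1$ gives $\|\hat a-a\|\le CS^{-6}$. Let $l$ now maximize $|\hat a_l|$ over $1\le l\le m$. As $a\ne\delta$, we have $|\hat a_l|\ge1/C$.

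*Step 3: removing the errors.* By (7),
$$\sum_{k=0}^m\hat a_k\Psi_{k-l,0}(t)=\hat a_l\,\psi_f''(t_0)+\sum_{i\ge0}(\hat a*c)_{i+l}\,c_i\,\psi_Z''\big((c*t)_i\big).$$
For $t=u\hat p$ with $|u|\le\hat U$, the last sum is $O(S^{-4})$ by (8), (9) and (14). By (9) again,
$$\hat\lambda(u)=\hat a_l^{-1}\sum_{k=0}^m\hat a_k\hat\Psi_{k-l,0}(u\hat p)$$
satisfies (13). Lemma 3.2 completes the proof. □

*Proof of Corollary 2.9.* By (5), $-\log|\Phi(u\delta)|\le C(1+|u|^{1/\gamma})$. Hence $\hat U\ge(\log n)^\gamma/C$ on $\Omega$. Estimate $\phi_\epsilon(u)$ by $\Pi\big(\hat\Phi(u\delta)\exp(-\hat\psi(u))\big)$ and invert over $[-\hat U,\hat U]$ as in (12).

On $\Omega$ and on this interval, $|\phi_f(u)|\ge|\Phi(u\hat p)|\ge1/(2S)$, so the error in $\phi_\epsilon$ is $O(S^{-2})$. By (5), $\int_{|u|>\hat U}|\phi_\epsilon|\le n^{-1/C}$. Conclude as in Lemma 3.2. □

### 3.3. Lower bound

We shall show that, with overwhelming probability, the observations contain a Gaussian white noise of variance $r_n^C$. The deterministic part is an uncertainty principle: $t$ and $c*t$ cannot both be concentrated on a locally sparse set.

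**Lemma 3.3.** *Assume (B1). There is a constant $A$ such that the following holds for all sufficiently small $r>0$ and all $N\ge1$ with $\sigma_N\ge r$. If $\Lambda\subset\mathbb Z$ has at most $N$ points in every interval of length $r^{-A}$, then*
$$\sum_{k\notin\Lambda}\big\{t_k^2+(c*t)_k^2\big\}\ge r^A\|t\|^2$$
*for every finitely supported $t$.*

*Proof.* By (6), $N\le Cr^{-1/\eta}$. Let $T(p,q)=b*p-a*q$. This is a bounded operator from $\ell^2\times\ell^2$ to $\ell^2$.

First suppose that $|p|_0,|q|_0\le N$. Put $F=c*p-q$, so that $T(p,q)=a*F$. We have $\|p\|_1\le N\|F\|/r$ and $\|q\|_1\le\sqrt N(\|F\|+\|c\|\,\|p\|_1)$. Hence, for a constant $A_1$,
$$\|p\|_1+\|q\|_1\le r^{-A_1}\|F\|.$$
Almost everywhere on the unit circle,
$$|F(z)|\le(1+|c(z)|)\,r^{-A_1}\|F\|,\qquad|a(z)|(1+|c(z)|)=|a(z)|+|b(z)|\ge1/C.$$
By the Hausdorff–Young inequality, $c(z)$ belongs to $L^{2+\eta}$ of the circle. Split the circle according to whether $1+|c(z)|\le y$. Parseval's identity gives
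$$\|F\|^2\le Cy^2\|a*F\|^2+Cy^{-\eta}r^{-2A_1}\|F\|^2 .$$
Taking $y$ to be a large power of $1/r$, we find a constant $A_2>0$ with
$$\|T(p,q)\|\ge r^{A_2}\|(p,q)\|. \tag{15}$$

Let $D=\lceil r^{-2A_2/\eta}\rceil$, and let $T_D$ be obtained by truncating $a$ and $b$ to $[0,D]$. Then $\|T-T_D\|\le CD^{-\eta}\le r^{A_2}/4$. Take $A$ so large that $ND\le r^{-A}$. Each $D$-cluster of $\Lambda$ then has at most $N$ points.

If $w\in\ell^2\times\ell^2$ is supported in $\Lambda$, its restrictions to different clusters are mapped by $T_D$ to sequences with disjoint supports. Applying (15) to each cluster gives $\|T_Dw\|\ge\frac34r^{A_2}\|w\|$. Hence $\|Tw\|\ge\frac12r^{A_2}\|w\|$.

Finally, take $w=(t,c*t)$. Then $Tw=0$, and so
$$\tfrac12r^{A_2}\|w1_\Lambda\|\le\|T(w1_\Lambda)\|=\|T(w1_{\Lambda^c})\|\le C\|w1_{\Lambda^c}\| .$$
The lemma follows on taking also $A\ge2A_2+1$. □

*Proof of the lower bound in Theorem 2.1.* We use the two-point bound (see [18, Chapter 2]). If $f_0,f_1$ produce sample laws $P_0,P_1$, the larger of their two mean square errors is at least
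$$\tfrac18\big(f_1(x_0)-f_0(x_0)\big)^2\big(1-\mathrm{TV}(P_0,P_1)\big). \tag{16}$$

*Step 1: two densities.* Let $f_0$ have characteristic function $(1+u^2)^{-\alpha/2}$. It is a Gamma variance mixture of centered normal densities. Thus it is unimodal, has all moments, and exceeds a constant multiple of $\exp(-(x-x_0)^2/2)$. It is bounded because $\alpha>1$. For large $U$, set
$$f_1=f_0+U^{-\alpha-1}\omega,\qquad\omega(x)=\exp\big(-(x-x_0)^2/2\big)\big\{\cos\big(U(x-x_0)\big)-\exp(-U^2/2)\big\}.$$
The function $\omega$ integrates to zero, and its Fourier transform is bounded by $C\exp(-(|u|-U)^2/2)$. Hence $f_1$ is a density and $|\phi_{f_1}-\phi_{f_0}|\le CU^{-1}\phi_{f_0}$.

Both densities therefore belong to $\mathcal F$. Their variations are bounded uniformly in $U$, and $f_1(x_0)-f_0(x_0)\ge U^{-\alpha-1}/2$. A Gaussian integral gives
$$\|\omega*N(0,v)\|_1\le C\exp(-vU^2/4),\qquad0\le v\le1. \tag{17}$$

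*Step 2: parameters.* Write $r=r_n$, and let $N$ be the largest integer with $n^{-1/N}<r$. By (6), $N\ge1$. By (3), $\sigma_N\ge r$. Maximality gives $r^{N+1}\le1/n$, and so $r^N\le n^{-1/2}$. With $A$ from Lemma 3.3, put
$$L=\lceil n^{(A+2)/\eta}\rceil,\qquad h=r^{A'},\qquad v=h^4r^A/2,\qquad U=v^{-1/2}\log n,$$
where $A'$ is a large constant. By (6), we may assume that $h\le1/\log n$, and we have $U\le r^{-C}$. By (16), it suffices to prove that $\mathrm{TV}(P_0,P_1)\to0$.

*Step 3: changing one variable.* By stationarity, take the sample to be $(Y_{-k})_{0\le k<n}$. Change the signal density from $f_0$ to $f_1$ one site at a time. Consider the change at site $j$, and let $W$ be the sample vector with $X_{-j}$ set to zero. The resulting difference of laws is the law of $W$ convolved, in coordinate $j$, with $U^{-\alpha-1}\omega$.

Apply Lemma B, with $\xi\sim N(0,h^4)$, to the other $n-1$ signal variables and to $Z_{-k}$ for $0\le k<L$. Replacing these variables by the corresponding mixtures changes the law of $W$ by at most $4L\exp(-1/(2h^2))$ in total variation.

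Call a site $k$ rough if a replaced variable at that site is drawn from its rough component. Sites are rough independently, each with probability at most $Ch$. The probability that some interval of length $r^{-A}$ contains $N$ rough sites is at most
$$L(Cr^{-A}h)^N\le Ln^{-(A'-A-1)/2}\le n^{-2},$$
provided that $A'$ is large. Outside this event, Lemma 3.3 applies to the set $\Lambda$ consisting of $j$ and the rough sites.

Condition on everything except the Gaussian summands. Then $W$ is a Gaussian vector. For $t$ supported in $[0,n)$, its conditional variance in direction $t$ is at least
$$h^4\sum_{k\notin\Lambda,\ k<L}\big\{t_k^2+(c*t)_k^2\big\}\ge h^4\big(r^A-Cn(L-n)^{-2\eta}\big)\|t\|^2\ge v\|t\|^2 .$$
So the conditional law of $W$ has $N(0,vI)$ as a convolution factor, and (17) applies. Summing over $j$,
$$\mathrm{TV}(P_0,P_1)\le Cn\Big\{L\exp\big(-\tfrac12\log^2n\big)+n^{-2}+\exp\big(-\tfrac14\log^2n\big)\Big\}\to0 .\qquad\square$$

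### 3.4. Particular error processes

*Proof of Corollary 2.2.* If $c(z)$ is rational, then $\sigma_N=0$ for some $N$. Hence $r_n\le n^{-1/N}$, and Theorem 2.1 applies.

Conversely, suppose that $R_n=O(n^{-\theta})$ along a subsequence. By Theorem 2.1, $r_n\le n^{-1/C}$ along it. The minimizing $N$ is then bounded, so $\sigma_N=0$ for some fixed $N$.

Choose $p^{(i)},q^{(i)}$ as in (3), with $p_0^{(i)}=1$ and residuals tending to zero. Their entries are bounded. Along a subsequence they converge pointwise to sequences $p,q$ with at most $N$ non-zero terms each. Since $c_k\to0$ and $\|p^{(i)}\|_1\le N$, we also have $c*p^{(i)}\to c*p$ pointwise. Thus $c*p=q$ with $p\ne0$, and $c(z)$ is rational. □

*Proof of Corollary 2.3.* Condition (B1) holds with $(a,b)=(\delta,c)$ if $d<0$, and with $a(z)=1/c(z)$, $b=\delta$ if $d>0$. We use Lemma C. The choice $N=\lceil\sqrt{\log n}\,\rceil$ gives $r_n\le\exp(-\sqrt{\log n}/C)$.

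If $N\le\sqrt{\log n/\log\log n}$, then $\sigma_N\ge\exp(-C\sqrt{\log n\log\log n})$. For larger $N$, the term $n^{-1/N}$ has the same lower bound. Apply Theorem 2.1. □

*Proof of Proposition 2.4.* Use $f_0,f_1$ from Section 3.3. With independent errors, $\mathrm{TV}(P_0,P_1)\le n\|\omega*f_\epsilon\|_1$.

Choose $m$ indices at which $|c_k|\ge c_*$, where $0<c_*\le1$. Apply Lemma B with $\xi\sim N(0,h^4)$ to the corresponding innovations. Unless all of them are rough, the error has a Gaussian summand of variance $v=c_*^2h^4$. With $U=v^{-1/2}\log n$, (17) gives
$$\mathrm{TV}(P_0,P_1)\le Cn\Big\{(Ch)^m+m\exp\big(-1/(2h^2)\big)+\exp\big(-\tfrac14\log^2n\big)\Big\}.$$
For the first statement, take $m$ fixed but arbitrarily large and $h=n^{-2/m}$. Then $U=O(n^{4/m}\log n)$. For the second, take $m=\lceil\log n\rceil$, $h=1/\log n$ and the indices $m\le k<2m$. Then $U\le(\log n)^C$. In both cases (16) applies. □

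*Proof of Proposition 2.6.* Fix $\eta<\min(d,1/2-d)$. One-sided sequences with norm $\sum(1+k)^\eta|x_k|$ form a Banach algebra under convolution. It contains the coefficients of $(1-z)^d$, and $(1-z)^dc(z)=1+O(\zeta)$ in its norm. A Neumann series gives (B2).

By Lemma D, $\sigma_N\ge(\log n)^{-C}$ for $N\le\log n$. For larger $N$ we have $n^{-1/N}\ge\exp(-1)$. Apply Theorem 2.1. □

*Proof of Proposition 2.7.* Let $g$ be the density proportional to $\prod_{k\ge1}\operatorname{sinc}^2(k^{-3/2}x/6)$, where $\operatorname{sinc}x=\sin x/x$. Then $g(0)>0$, $g(x)\le C\exp(-\sqrt{|x|})$, and $\phi_g$ vanishes outside $[-1,1]$. Put
$$N=\lceil\log n\rceil,\qquad M=\lceil N^{2+2/d}\rceil,\qquad h=\frac1{MN},\qquad U=MNh^{-5}.$$
The densities $f_\pm(x)=g(x-x_0)\{1\pm U^{-\alpha}\cos(U(x-x_0))\}$ lie in the enlarged class. They differ at $x_0$ by at least $(\log n)^{-C}$.

Index the sample as in Section 3.3. Apply Lemma B to $Z_{-k}$, $0\le k<2n$, with $h^{-5}\xi$ having density $g$. The total variation cost tends to zero. With probability at least $1-2n(C/N)^N$, the set $\Lambda$ of rough sites has fewer than $N$ points among any $M$ consecutive integers. By (16), it suffices to show that, given such a $\Lambda$, the two sample laws coincide.

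Both conditional characteristic functions vanish at $t$ unless the following two conditions hold:

- $|t_j-Uy_j|\le1$ for some $y_j\in\{-1,0,1\}$, for every $j$;
- $w=c*t$ satisfies $|w_k|\le h^{-5}$ for $k\in[0,2n)\setminus\Lambda$.

At such a $t$ they differ by the factor $(-1)^{\sum y_j}$. We prove that $\sum y_j=0$.

Since $(1-z)c(z)$ has summable coefficients, $|w_k-w_{k-1}|\le CU$. Runs in $\Lambda$ are shorter than $N$, so $|w_k|\le CNU$ for $k<2n$. Let $e'_k$ be the coefficients of $(1-z)^{d-1}$. They satisfy $e'_k=O(k^{-d})$ and $e'_k-e'_{k+1}=O(k^{-1-d})$, and
$$\sum_{x<j\le x'}t_j=\sum_k(e'_{x'-k}-e'_{x-k})\,w_k. \tag{18}$$

Any $M$ consecutive integers contain a point at distance at least $M/(8N)$ from $\Lambda$. Using such points as endpoints, cover $[0,n)$ by adjacent intervals $(x,x']$ of length at most $2M$. For each interval, the absolute values of the weights in (18) sum to at most $CM$. Counting points of $\Lambda$ in successive blocks of length $M$, their sum over $\Lambda$ is at most
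$$CN(M/N)^{-d}+CN\sum_{i\ge1}M(iM)^{-1-d}\le CN(M/N)^{-d}.$$
Hence
$$\Big|\sum_{x<j\le x'}y_j\Big|\le CMh^{-5}/U+CN^2(M/N)^{-d}\le CN^{-d}<1 .$$
Each of these sums is an integer, so it is zero. □

## Appendix A

**Lemma A.** *Under (A) and (B1), $\sup_{f\in\mathcal F}\mathrm P(\Omega^c)\le S^{-\nu}$.*

*Proof.* We use the Efron–Stein inequality [5, Theorem 3.1]. If $V\in L^2$ is a function of independent variables, and $V^{(k)}$ is obtained by resampling the $k$th one, then $\mathrm E|V-\mathrm EV|^2\le\frac12\sum_k\mathrm E|V-V^{(k)}|^2$. Martingale convergence extends it to countably many variables.

Let $J$ have length at most five, and put $\Delta_J=\partial_J\hat\Phi-\partial_J\Phi$. Up to a factor of modulus one, $\partial_J\hat\Phi(t)$ is the average over $i\in I=[n/3,2n/3]\cap\mathbb Z$ of
$$V_i=\prod_{j\in J}Y_{i-j}\,\exp\Big(\mathrm i\sum_jt_jY_{i-j}\Big).$$
Let $x_j$ be $|t_j|$ plus the multiplicity of $j$ in $J$. Since $\mathrm EY_0^{12}\le C$, Hölder's inequality shows that resampling $Z_k$ changes $V_i$ by at most $C\sum_jx_j|c_{i-j-k}|$ in $L^2$. The same holds for $X_k$, with $\delta$ in place of $c$. Also,
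$$\sum_k\Big(\sum_{i\in I}|c_{i-k}|\Big)^2\le C\sum_{i,i'\in I}(1+|i-i'|)^{-2\eta}\le Cn^{2-2\eta}.$$
Minkowski's inequality now gives
$$\big(\mathrm E|\Delta_J(t)|^2\big)^{1/2}\le C(1+\|t\|_1)\,n^{-\eta}.$$

For $p\in\mathcal P$ we have $\|p\|_1\le S$. If $J$ has length at most four, integrating $\frac d{du}\Delta_J(up)=\sum_jp_j\Delta_{(J,j)}(up)$ gives
$$\mathrm E\sup_{|u|\le S}|\Delta_J(up)|\le CS^4n^{-\eta}.$$
There are at most $CS^{7+4\nu}$ pairs $(p,J)$. By Markov's inequality, $\mathrm P(\Omega^c)\le CS^{11+5\nu}n^{-\eta}\le S^{-\nu}$. □

The next lemma is a form of the classical splitting of a density.

**Lemma B.** *Let $g$ be a density with total variation $V<\infty$, let $0<h<1/(2V)$, and let $\xi$ be a random variable. Within total variation distance $\mathrm P(|\xi|>h)$ of $g$ there is a mixture of two laws. The first has the law of $\xi$ as a convolution factor. The second, called rough, has weight at most $2hV$.*

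*Proof.* We may assume that $\mathrm P(|\xi|\le h)>0$. Take $g$ right-continuous and put
$$g_h(x)=\big(g(x)-|dg|([x-h,x+h])\big)_+ .$$
Then $\int g_h\ge1-2hV$, and $g_h(x)\le g(x+y)$ for $|y|\le h$. If $\mu$ is the law of $\xi$ conditioned on $|\xi|\le h$, it follows that $g_h*\mu\le g$. In the decomposition $g=g_h*\mu+(g-g_h*\mu)$, replace $\mu$ in the first term by the law of $\xi$. □

## Appendix B

Write $\nabla x_k=x_k-x_{k+1}$ and $(x)_s=x(x+1)\cdots(x+s-1)$. For $0<|d|<1/2$, the coefficients $e_k=(d)_k/k!$ satisfy $C^{-1}(1+k)^{-3/2}\le|e_k|\le1$. Induction on $s$ gives
$$\nabla^se_k=e_k\frac{(1-d)_s}{(k+1)_s},\qquad k\ge0. \tag{19}$$

**Lemma C.** *For the filter of Corollary 2.3 and all $N\ge1$,*
$$(2N)^{-CN}\le\sigma_N\le CN2^{-N}.$$

*Proof.* For $k>m$, the $k$th coefficient of $(1-z)^{m-d}$ has modulus
$$|e_{k-m}|\prod_{i=1}^m\frac{i-d}{i+k-m}\le|e_{k-m}|.$$
Let $p(z)=(1-z)^m\varphi(z)$, and let $q(z)$ be $\vartheta(z)$ times the Taylor polynomial of degree $m$ of $(1-z)^{m-d}$. Both have at most $m+C$ terms, and $\|c*p-q\|\le C$. Evaluation at $z=-1$ gives $\|p\|_\infty\ge2^m/(Cm)$. Normalizing $p$ proves the upper bound.

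For the lower bound, replace $(p,q)$ by $(\vartheta*p,\varphi*q)$. The numbers of terms and the residual norm grow by at most a constant factor. The norm $\|p\|_\infty$ shrinks by at most a constant factor, since $1/\vartheta$ has summable coefficients. So we may assume that $c=e$.

Let $F=e*p-q$, and suppose that the union of the supports of $p$ and $q$ has at most $M$ points, $M\ge2$. We prove that $\|p\|_1\le M^{CM}\|F\|$.

Consider an $M$-cluster of this union, with $m$ points. Let $k_0$ be the first integer after it. Write its points as $k_0-\ell_i$, with distinct $\ell_i\in[1,M^2]$. Let $p'$ be the restriction of $p$ to the cluster, and put $y=e*p'$.

The integers $k_0,\dots,k_0+m-1$ precede the next cluster. At these integers,
$$|y_k|\le\Sigma:=\|F\|+\sum_{j\text{ in earlier clusters}}|p_j| .$$
By (19), for $0\le s<m$,
$$\nabla^sy_{k_0}=(1-d)_s\sum_ix_iP_s(\ell_i),\qquad x_i=\frac{p_{k_0-\ell_i}\,e_{\ell_i}}{(\ell_i+1)_{m-1}},\qquad P_s(\ell)=\prod_{j=s+1}^{m-1}(\ell+j).$$
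Since $(1-d)_s\ge1/2$, we obtain $|\sum_ix_iP_s(\ell_i)|\le2^m\Sigma$.

We have $P_{m-1}=1$ and $(\ell-\ell')P_s=P_{s-1}-(\ell'+s)P_s$. Hence $\prod_{i'\ne i}(\ell-\ell_{i'})$ is a combination of the $P_s$ whose coefficients have absolute sum at most $(2M^2)^m$. This polynomial vanishes at every $\ell_{i'}$ with $i'\ne i$, and is a non-zero integer at $\ell_i$. Thus $|x_i|\le(4M^2)^m\Sigma$, and so $\|p'\|_1\le M^{Cm}\Sigma$.

Passing this cluster therefore multiplies $\Sigma$ by at most $1+M^{Cm}$. Initially $\Sigma=\|F\|$, and the cluster sizes sum to at most $M$. The claim follows. □

**Lemma D.** *For the filter of Proposition 2.6, $\sigma_N\ge N^{-29}/C$.*

*Proof.* Write $c=e+\zeta s$. Take $p,q$ as in (3), and put $F=c*p-q$.

Every non-zero finitely supported $x$ satisfies $\|\nabla x\|_\infty\ge\|x\|_\infty/|x|_0$. So $p'=\nabla^5p$ has at most $6N$ non-zero terms, each at most $32$ in modulus, and after a shift $|p'_0|\ge N^{-5}/C$. We have
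$$\nabla^5F=(\nabla^5e)*p+\zeta\,s*p'-\nabla^5q .$$

Let $m=\lceil C'N^6\rceil$ with $C'$ large. We choose an integer $i\in[m,2m)$ such that

- $i^2$ is at distance at least $m$ from the supports of $p$ and $\nabla^5q$;
- $i^2-j$ is not a positive square for any $j$ in the support of $p'$ with $0<|j|\le m^3$.

The first condition excludes at most $7N$ values of $i$. A solution of $i^2-i'^2=j$ is determined by the divisor $i+i'$ of $|j|$, and $|j|$ has $O(|j|^{1/6})$ divisors. So the second condition excludes at most $CN\sqrt m$ values. Hence a suitable $i$ exists.

By (19), $|\nabla^5e_k|\le Cm^{-5}$ for $|k|\ge m$. The entries $p'_j$ with $|j|>m^3$ contribute at most $CNm^{-6}$ to $(s*p')_{i^2}$. Therefore
$$32\|F\|\ge|(\nabla^5F)_{i^2}|\ge\zeta(2m)^{-4}|p_0'|-CNm^{-5}.$$
For $C'$ large enough, the right side is at least $N^{-29}/C$. □
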